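# From Blind Signal Separation Back to Blind Signal Extraction: Implications, Counterexamples, and Classification

Claude

*Autonomous unpublished manuscript*

***Abstract*—Cruces-Alvarez, Cichocki, and Amari showed that an index of non-Gaussianity with a certain convexity property, summed over the outputs, extracts any number $P$ of $N$ independent sources. This paper asks what remains without that property: if an index is a contrast for one pair $(P,N)$, for which other pairs must it be a contrast? We prove that three elementary implications hold and that there are no others. In particular, an index can be valid for extracting one source and for separating all of them, and yet fail in every intermediate case. The gap also affects a standard criterion: the likelihood maximized over Gaussian mixtures of fixed width is a contrast for $P=N$ and for no $P<N$. Consequently, a normalized sum of two independent sources can be easier to compress than either of them. Finally, for identically distributed symmetric sources, every separation contrast does extend to extraction. Without symmetry, a mixture can score almost $N$ times as much as a source.**

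***Index Terms*—Blind signal extraction, contrast functions, entropy power inequality, independent component analysis, orthogonal designs, rate-distortion function.**

## I. Introduction

Blind signal separation (BSS) seeks all the $N$ independent sources of a linear mixture, while blind signal extraction (BSE) seeks only $P$ of them. After prewhitening, both problems are commonly treated by choosing an index of non-Gaussianity and maximizing its sum over uncorrelated outputs. The sum is called a contrast when its global maxima recover sources.

Conditions on the index for $P=1$ go back to Donoho [1] and Huber [2], and the theory for $P=N$ to Comon [3]. Cruces-Alvarez, Cichocki, and Amari [4] connected the two cases by proving that a weak form of convexity yields a contrast for every $P$. Later work added other valid criteria, including log-determinant contrasts for partial separation [5], [6] and a nonparametric likelihood for complete separation [7]. The known negative results mostly concern spurious local optima [8], [9].

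The authors of [4] regarded the division between BSS and BSE as somewhat artificial. They noted that the mutual information of the outputs stops working when $P<N$, but that the sum of the marginal negentropies, which is equivalent to it for $P=N$, works for every $P$. This suggests a question that, to our knowledge, has not been studied. Does every marginal criterion for separation also serve for extraction? If not, is it enough to check the two extreme cases $P=1$ and $P=N$?

This paper has three objectives. The first is to show that separation does not imply extraction, even for a natural blind version of the entropy-likelihood criterion of [4]. The second is to identify a class of sources for which the implication always holds. The third is to determine all the implications among the problems $(P,N)$.

Section II fixes the model and the definitions, and Section III derives three implications. Section IV studies the likelihood criterion and its rate-distortion interpretation. Section V treats identically distributed sources, Section VI gives the classification, and Section VII concludes. The longer proofs are in the Appendix.

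## II. Signal Model and Notation

A real random variable is *normalized* if it has zero mean and unit variance. The sources $S_1,\ldots,S_N$ are independent and normalized, and the outputs are

$$\mathbf Y=\mathbf G\mathbf S,\qquad \mathbf G\mathbf G^T=\mathbf I_P. \tag{1}$$

We assume that each source is bounded or has a density. This class is closed under mixing, and the assumption is needed only for the equality case of Theorem 1.

We write $Z$ for a standard Gaussian variable and $\gamma_\sigma$ for the centered Gaussian density of variance $\sigma^2$. The quadratic Wasserstein distance $d(X,X')$ is the minimum of $(\mathrm E[(X-X')^2])^{1/2}$ over all couplings of the two laws. Logarithms are natural.

An *index* is a function $\psi\ge0$ of the law of a normalized variable such that $\psi(-Y)=\psi(Y)$ and $\psi(Z)=0$.

*Definition 1:* An index is a $(P,N)$-*contrast* if, for all sources ordered so that $\psi(S_1)\ge\dots\ge\psi(S_N)$ and all $\mathbf G$ in (1),

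$$\sum_{i=1}^P\psi(Y_i)\le\sum_{j=1}^P\psi(S_j) \tag{2}$$

and if, when $\psi(S_P)>0$, equality requires each row of $\mathbf G$ to have a single nonzero entry.

The *validity set* $\mathcal V(\psi)$ consists of the pairs $(P,N)$, $1\le P\le N$, for which $\psi$ is a contrast. A *separation contrast* is an index whose validity set contains every $(N,N)$. We say that $\psi$ *fails strictly* at $(P,N)$ if (2) is violated for some sources and some $\mathbf G$. In that case, no global maximum is an extraction.

The convexity property used in [4] is

$$\psi(\mathbf g^T\mathbf S)\le\sum_{j=1}^N g_j^2\,\psi(S_j),\qquad \|\mathbf g\|=1, \tag{3}$$

with equality at a positive value only for an extraction. Theorem 1 of [4] shows that, under this property, $\mathcal V(\psi)$ contains all pairs.

## III. Which Extraction Problems Imply Which Others?

Every index is a $(1,1)$-contrast. Three further rules hold without any convexity.

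*Lemma 1:* The validity set $\mathcal V$ of any index satisfies, for $1\le P\le N$:

- **R1)** if $(P,N+1)\in\mathcal V$, then $(P,N)\in\mathcal V$;
- **R2)** if $(P+1,N+1)\in\mathcal V$, then $(P,N)\in\mathcal V$;
- **R3)** if $(1,2)\in\mathcal V$, then $(1,N)\in\mathcal V$.

Moreover, a strict failure at $(P,N)$ gives strict failures at $(P,N+1)$ and $(P+1,N+1)$.

*Proof:* Adding a Gaussian source and a zero column to $\mathbf G$ changes neither side of (2). Adding an independent copy of $S_1$, together with an output equal to it, increases both sides by $\psi(S_1)$. Neither operation changes the last term on the right of (2). This proves R1, R2, and the final assertion.

For R3, an output with at least two nonzero coefficients can be written as $aS_j+bW$, where $ab\neq0$ and $W$ is a normalized mixture of the other sources. By induction, $\psi(W)\le\psi(S_1)$. The case $(1,2)$ then gives $\psi(aS_j+bW)\le\psi(S_1)$ and excludes equality at a positive value. ∎

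None of these rules leads from separation to extraction. For negentropy, the two cases indeed hold for different reasons: separation follows from the subadditivity of entropy, while extraction needs the entropy power inequality. The next section presents a criterion that retains only the first mechanism.

## IV. A Likelihood Criterion That Separates but Does Not Extract

### A. The Blind Entropy-Likelihood Index

The entropy-likelihood criterion of [4] assigns to an output the value $\frac12\log(2\pi e)+\mathrm E[\log q(Y)]$, where $q$ is the known density of a desired source. When that density is unknown, one can maximize over $q$. An unrestricted maximization returns the negentropy. A familiar way to regularize it is to allow only Gaussian mixtures with a fixed kernel width. Thus, let

$$L_\sigma(Y)=\min_\mu \mathrm E\left[-\log(\mu*\gamma_\sigma)(Y)\right] \tag{4}$$

where $\mu$ ranges over all probability measures, and let

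$$\psi_\sigma(Y)=\tfrac12\log(2\pi e)-L_\sigma(Y),\qquad 0<\sigma<1. \tag{5}$$

*Theorem 1:* For every $0<\sigma<1$, the function $\psi_\sigma$ is a separation contrast that vanishes only at the Gaussian law. It fails strictly at every $(P,N)$ with $P<N$, even for symmetric sources.

The proof is in Appendices A and B. The positive part parallels the result of Samworth and Yuan [7] for log-concave models, and its inequality is a form of the classical additivity of rate-distortion functions. The negative part uses a source with five values and a scale mixture of two Gaussians. The violation that we exhibit is numerically very small, but it exists for every width.

### B. Rate-Distortion Interpretation

Let $R_Y(D)$ be the infimum of $I(Y;\hat Y)$ subject to $\mathrm E[(Y-\hat Y)^2]\le D$. Its standard variational representation [10], [11] is

$$L_\sigma(Y)=\tfrac12\log(2\pi\sigma^2)+\inf_{D>0}\left\{R_Y(D)+\frac{D}{2\sigma^2}\right\}. \tag{6}$$

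By the entropy power inequality, a normalized mixture has at least the differential entropy of its least entropic source. The corresponding statement at positive distortion is false.

*Corollary 1:* There are independent, symmetric, normalized sources $S_1,S_2$, a mixture $Y=aS_1+bS_2$ with $a^2+b^2=1$, and $D>0$ such that

$$R_Y(D)<\min\{R_{S_1}(D),R_{S_2}(D)\}. \tag{7}$$

Indeed, Theorem 1 provides a mixture with $L_\sigma(Y)<\min_jL_\sigma(S_j)$. Any $D$ that comes close enough to attaining the infimum in (6) for $Y$ satisfies (7).

## V. Extraction of Identically Distributed Sources

The two sources in Corollary 1 are symmetric but have different laws. When the sources share a symmetric law, no such example exists for any separation contrast.

*Theorem 2:*

a) Let $\psi$ be a separation contrast, and let the sources be identically distributed and symmetric. Then $\psi(\mathbf g^T\mathbf S)\le\psi(S_1)$ for every unit vector $\mathbf g$. If $\psi(S_1)>0$, equality requires an extraction. Hence, for these sources, the conditions of Definition 1 hold for every $P\le N$.

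b) For every $N\ge2$ and $0<C<N$, there are a separation contrast $\psi$, identically distributed binary sources $S_1,\ldots,S_N$, and a unit vector $\mathbf g$ such that $\psi(\mathbf g^T\mathbf S)>C\psi(S_1)>0$.

The range of $C$ is optimal. Completing $\mathbf g^T$ to an orthogonal matrix shows that every separation contrast satisfies $\psi(\mathbf g^T\mathbf S)\le\sum_j\psi(S_j)$.

To prove a), we embed the extraction problem in a larger separation problem whose outputs all have the same law. For two copies, this is the rotation argument familiar from information theory [12]. For general $\mathbf g$, we use the classical anticommuting matrices of the Hurwitz–Radon theory of orthogonal designs [13].

Label the coordinates of $\mathbb R^{2^N}$ by $x\in\{0,1\}^N$, and let $x^{(j)}$ be $x$ with its $j$th bit flipped. Define

$$\mathbf E_j\mathbf e_x=(-1)^{x_1+\dots+x_{j-1}}\mathbf e_{x^{(j)}},\qquad \mathbf H=\sum_{j=1}^Ng_j\mathbf E_j. \tag{8}$$

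The matrices $\mathbf E_j$ are symmetric, square to the identity, and anticommute. Therefore $\mathbf H$ is orthogonal. Each of its rows consists of $\pm g_1,\ldots,\pm g_N$ and zeros.

Apply $\mathbf H$ to $2^N$ independent copies of $S_1$. By symmetry, every output has the law of $\mathbf g^T\mathbf S$. The case $(2^N,2^N)$ of Definition 1 now gives a), including its equality condition. Part b) is proved in Appendix F.

*Corollary 2:* For identically distributed symmetric sources, $R_{\mathbf g^T\mathbf S}(D)\ge R_{S_1}(D)$ for all unit vectors $\mathbf g$ and all $D>0$.

To see this, apply inequality (11) of Appendix A to $\mathbf H$. It gives $L_\sigma(\mathbf g^T\mathbf S)\ge L_\sigma(S_1)$ for every $\sigma>0$. The corollary follows from (6), because a rate-distortion function is convex and nonincreasing and is therefore determined by these supporting lines.

## VI. Classification of the Validity Sets

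Our main result states that Lemma 1 is complete.

*Theorem 3:* A set $\mathcal V$ of pairs $(P,N)$ is the validity set of some index if and only if it contains $(1,1)$ and satisfies R1–R3. The index can be chosen to be bounded, Lipschitz with respect to $d$, positive at every non-Gaussian law, and to fail strictly at every pair outside $\mathcal V$.

It is convenient to use the number $K=N-P$ of discarded sources. Rules R1 and R2 say that validity is preserved when $P$ or $K$ decreases. The invalid pairs are thus determined by their minimal elements in the coordinates $(P,K)$, which we call *corners*. There are finitely many corners, because they form an antichain of pairs of nonnegative integers. By R3, the only possible corner with $P=1$ has $K=1$. Table I lists some cases with a single corner.

**TABLE I. Validity Sets With One Corner**

| Corner $(P_0,K_0)$ | The index is a contrast exactly when |
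|---|---|
| $(1,1)$ | $P=N$ |
| $(2,0)$ | $P=1$ |
| $(2,1)$ | $P=1$ or $P=N$ |
| $(m+1,0)$, $m\ge1$ | $P\le m$ |
| $(m+1,k+1)$, $m\ge1$, $k\ge0$ | $P\le m$ or $N-P\le k$ |

*Corollary 3:* There is a bounded Lipschitz index that, for every $N$, is a contrast for $P=1$ and for $P=N$, but fails strictly whenever $1<P<N$.

The convexity hypothesis of [4] therefore cannot be replaced by the validity of the two classical criteria between which it interpolates.

The proof of Theorem 3 occupies Appendices C–E. For each corner, we choose a generic mixture of binary sources and place narrow peaks of the index at the laws of its outputs, their partial sums, and the sources. These laws have a unique factorization into independent summands. As a result, a violation of (2) must contain an approximate copy of one whole chosen mixture. A problem with $P<P_0$ has too few outputs to contain it. A problem with $K<K_0$ can contain it only by wasting a further output, which costs more than the mixture gains.

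## VII. Conclusion

We have determined all the implications among the problems of extracting $P$ of $N$ prewhitened sources with a common marginal index. Apart from three elementary rules, validity for one problem implies nothing about another. The distinction between BSS and BSE disappears for identically distributed symmetric sources, but in general it is present even for Gaussian-mixture likelihoods.

These results concern global maxima of population criteria. The indexes of Theorems 2b) and 3 were built to establish limits, and we do not propose them as algorithms. We do not know whether Corollary 2 holds without symmetry.

## Appendix

### A. Proof of Theorem 1: Separation

We first recall the optimality condition for mixture likelihoods [14]. Let $S$ have finite variance and let $\sigma>0$. The functional $\mu\mapsto\mathrm E[\log(\mu*\gamma_\sigma)(S)]$ is bounded above and is finite at a point mass. By Fatou's lemma, it is upper semicontinuous on the vaguely compact set of subprobability measures. It thus has a maximizer $\mu$, which necessarily has mass one. Put $q=\mu*\gamma_\sigma$ and

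$$F(z)=\mathrm E\left[\frac{\gamma_\sigma(S-z)}{q(S)}\right]. \tag{9}$$

Differentiation along $(1-t)\mu+t\delta_z$ at $t=0$, justified by monotone convergence, gives $F\le1$. Since $\int F\,d\mu=1$, the measure $\mu$ is carried by $\mathcal Z=\{F=1\}$. Conversely, Jensen's inequality shows that a probability measure with $F\le1$ is optimal.

*1) Positivity:* For $\sigma<1$, a Gaussian choice of $\mu$ gives $q=\gamma_1$. Hence $\psi_\sigma\ge0$, and $\psi_\sigma(Z)=0$ by the nonnegativity of relative entropy. If $\psi_\sigma(S)=0$, this Gaussian $\mu$ is optimal, so $F=1$ almost everywhere. The measure $P_S(dx)/\gamma_1(x)$ then has the same convolution with $\gamma_\sigma$ as Lebesgue measure. By uniqueness of the Laplace transform, $S$ is Gaussian.

Every Gaussian density $q$ satisfies $\mathrm E[-\log q(S)]\ge\frac12\log(2\pi e)$ for normalized $S$. Therefore, when $\psi_\sigma(S)>0$, an optimal $\mu$ is neither Gaussian nor a point mass.

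*2) The inequality:* Let $\mathbf G$ be orthogonal, and let $\mu_j,q_j,F_j,\mathcal Z_j$ correspond to $S_j$. Let $\hat{\mathbf Y}$ have independent components whose laws are optimal mixing measures for $Y_1,\ldots,Y_N$. Denote by $\nu$ the law of $\mathbf G^T\hat{\mathbf Y}$. By rotation invariance of the Gaussian kernel, the product of the optimal output densities, evaluated at $\mathbf{Gs}$, is

$$r(\mathbf s)=\int\prod_j\gamma_\sigma(s_j-z_j)\,d\nu(\mathbf z). \tag{10}$$

Jensen's inequality yields, for every $\sigma>0$,

$$\sum_jL_\sigma(S_j)-\sum_iL_\sigma(Y_i)=\mathrm E\left[\log\frac{r(\mathbf S)}{\prod_jq_j(S_j)}\right]\le\log\int\prod_jF_j(z_j)\,d\nu(\mathbf z)\le0. \tag{11}$$

*3) The equality case:* Equality in (11) implies that $\nu$ is carried by $\prod_j\mathcal Z_j$ and that $r=\prod_jq_j$ on the support of $\mathbf S$.

We claim that a finite signed measure $\xi$ on $\mathcal Z_j$ is zero if $\xi*\gamma_\sigma$ vanishes on the support of $S_j$. If that support has a finite accumulation point, the claim follows from analyticity and the Fourier transform.

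Otherwise, $S_j$ takes a finite number $n$ of values, and we count zeros as in [15]. Recall that a nonzero sum of real exponentials with polynomial coefficients of degrees $m_k-1$ has at most $\sum_km_k-1$ real zeros. Thus $e^{z^2/(2\sigma^2)}F_j'(z)$ has at most $2n-1$ zeros. Consecutive global maxima of $F_j$ are separated by another critical point, so $|\mathcal Z_j|\le n$. It follows that $e^{x^2/(2\sigma^2)}(\xi*\gamma_\sigma)(x)$ is a combination of at most $n$ exponentials with $n$ zeros. Hence $\xi=0$.

Apply the claim to $\nu-\bigotimes_j\mu_j$, one coordinate at a time. Each application replaces a Gaussian factor in (10) by an arbitrary indicator function, so this signed measure vanishes on rectangles. Both $\hat{\mathbf Y}$ and $\mathbf G^T\hat{\mathbf Y}$ therefore have independent components.

By the Darmois–Skitovitch theorem [3], a variable that appears in two independent linear forms of independent variables is Gaussian or constant. If every $\psi_\sigma(S_j)$ is positive, no $\mu_j$ is of that type. Each column of $\mathbf G$ then has one nonzero entry, so $\mathbf G$ is a signed permutation.

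### B. Proof of Theorem 1: Failure of Extraction

By Lemma 1, it suffices to treat $(1,2)$. We work with kernel width one and restore the normalization at the end.

*1) A source with an explicit optimal model:* For small $\theta>0$, put

$$p=\frac\theta3\coth\theta,\qquad y=\frac{\theta}{\sqrt3}. \tag{12}$$

Let $X$ equal $0$ with probability $1-p$, and $\pm\sqrt3$ with probability $p/2$ each. Take $\mu=(\delta_y+\delta_{-y})/2$, so that $q(x)=\gamma_1(x)e^{-y^2/2}\cosh(yx)$. Then (9) becomes

$$F(z)=e^{(y^2-z^2)/2}\left[1-p+p\,\frac{\cosh(\sqrt3z)}{\cosh\theta}\right].$$

We have $F(y)=1$ and $F'(y)=-y+\sqrt3\,p\tanh\theta=0$. Furthermore,

$$e^{(z^2-y^2)/2}\,\frac{F'(z)}{z}=-(1-p)+\frac{p}{\cosh\theta}\sum_{k\ge0}\frac{3^k(2-2k)}{(2k+1)!}\,z^{2k}$$

is strictly decreasing for $z>0$. The even function $F$ therefore attains its maximum at $\pm y$, and $\mu$ is optimal. Thus $L_1(X)=\mathrm E[V(X)]$, where $V=-\log q$.

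*2) Mixing with a Gaussian:* Define $\omega$ by $\frac12\log(2\pi e\omega)=L_1(X)$. Nonnegativity of relative entropy gives $L_1(\sqrt\omega Z)\ge L_1(X)$. Direct calculation yields

$$\begin{aligned}
A&=\mathrm E[XV'(X)]=\theta\coth\theta-\frac{\theta^2}{3},\\
J&=\mathrm E[V''(X)]=1-\frac{\theta^2}{3}+\frac{\theta^3\tanh\theta}{9},\\
\log\omega&=A-1+\frac{2\theta^2}{3}-\frac23\,\theta\coth\theta\,\log\cosh\theta.
\end{aligned}\tag{13}$$

Since $A=1+O(\theta^4)$, we have $\log A=A-1+O(\theta^8)$. Also,

$$\theta\coth\theta\,\log\cosh\theta=\frac{\theta^2}2+\frac{\theta^4}{12}-\frac{\theta^6}{60}+O(\theta^8),\qquad J=\frac1{1+\theta^2/3}+O(\theta^8).$$

Consequently,

$$\log\frac{\omega J}{A}=\left(\frac{\theta^2}3-\frac{\theta^4}{18}+\frac{\theta^6}{90}\right)-\left(\frac{\theta^2}3-\frac{\theta^4}{18}+\frac{\theta^6}{81}\right)+O(\theta^8)=-\frac{\theta^6}{810}+O(\theta^8). \tag{14}$$

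Both $\mathrm E[X^2]$ and $\omega$ tend to one as $\theta\to0$. Fix $\theta$ so small that both are less than $s=\sigma^{-2}$ and that $\omega J<A$.

Let $Y_0=\sqrt{1-t}\,X+\sqrt{t\omega}\,Z$, with $Z$ independent of $X$. The derivatives of $V$ of orders two to four are bounded, so Taylor's formula gives

$$\mathrm E[V(Y_0)]=L_1(X)+\frac t2(\omega J-A)+O(t^2). \tag{15}$$

Fix $t\in(0,1)$ for which $\mathrm E[V(Y_0)]<L_1(X)$.

*3) Equalizing the variances:* Write $X_1=X$ and $X_2=\sqrt\omega Z$. Let $\Xi_1,\Xi_2$ be further independent variables. Each $\Xi_j$ equals one with probability $1-\epsilon$, and otherwise equals a constant greater than one, chosen so that $\Xi_jX_j$ has variance $s$. Every density $\mu*\gamma_1$ is less than one, so

$$L_1(\Xi_jX_j)\ge(1-\epsilon)L_1(X_j)\ge(1-\epsilon)L_1(X). \tag{16}$$

The mixture $Y_\epsilon=\sqrt{1-t}\,\Xi_1X_1+\sqrt t\,\Xi_2X_2$ has variance $s$. It equals $Y_0$ on the event $\Xi_1=\Xi_2=1$, whose probability we denote by $1-\epsilon'$. Use the model density $(1-\epsilon')q+\epsilon'\gamma_{\sqrt{s/\epsilon'}}$. Bounding it below by its first term on that event, and by its second term elsewhere, gives

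$$L_1(Y_\epsilon)\le\mathrm E[V(Y_0)]+O(\epsilon\log(1/\epsilon)). \tag{17}$$

For small $\epsilon$, (16) and (17) imply $L_1(Y_\epsilon)<\min_jL_1(\Xi_jX_j)$. Finally, $L_\sigma(\sigma W)=L_1(W)+\log\sigma$ for every $W$. The symmetric normalized sources $S_j=\sigma\Xi_jX_j$ therefore violate (2). ∎

### C. Stable Factorization of Binary Mixtures

Fix a matrix $\mathbf G^*$ with orthonormal rows, each having at least two nonzero entries. Let $c$ be the smallest modulus of a nonzero entry. To the columns, attach independent variables

$$B_m=\frac{\xi_m-p_m}{\sqrt{p_m(1-p_m)}}$$

where $\xi_m$ is Bernoulli with parameter $p_m\in(0,1/2)$. Assume that, in each row $r$, the nonzero numbers $G^*_{rm}/\sqrt{p_m(1-p_m)}$ are linearly independent over the rationals.

Call a unit vector $\mathbf u$ *special* if it is obtained from a row of $\mathbf G^*$ by setting some entries, possibly none, to zero and multiplying by a real scalar. There are finitely many special vectors. Write $n(\mathbf u)$ for the size of the support and $B_{\mathbf u}=\sum_mu_mB_m$. This variable takes $2^{n(\mathbf u)}$ values.

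A *splitting* of $\mathbf u$ is a representation

$$\mathbf u=\sum_{j\in T}\tilde g_j\mathbf v_j \tag{18}$$

with nonzero coefficients and special vectors $\mathbf v_j$ of disjoint supports. We set $\tilde g_j=0$ outside $T$, so that $\tilde{\mathbf g}$ is a unit vector. For $j\in T$, we have $|\tilde g_j|\ge c$. If $|T|\ge2$, we also have $|\tilde g_j|\le\sqrt{1-c^2}$.

The next lemma uses classical ideas from the decomposition theory of probability laws [16].

*Lemma 2:* For every $\zeta>0$ there is $\rho>0$, independent of $N$, with the following property. Suppose that $S_1,\ldots,S_N$ are independent and normalized, $\|\mathbf g\|=1$, and $d(\mathbf g^T\mathbf S,B_{\mathbf u})<2\rho$ for a special $\mathbf u$. Then there is a splitting (18) with $\|\mathbf g-\tilde{\mathbf g}\|<\zeta$ and $d(S_j,B_{\mathbf v_j})<\zeta$ for all $j\in T$.

*Proof:* Consider first an exact decomposition of $B_{\mathbf u}$ into finitely many independent centered summands. Each summand has finite support. The differences of its values lie in the free abelian group generated by the nonzero numbers $u_m/\sqrt{p_m(1-p_m)}$. After translations, the generating functions of the summands are Laurent polynomials whose product is a monomial times

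$$\prod_{m:u_m\ne0}(1-p_m+p_mz_m).$$

These factors are irreducible. By unique factorization and centering, the summands have the laws of $\sum_{m\in A_l}u_mB_m$, where the possibly empty sets $A_l$ partition the support of $\mathbf u$. In particular, at most $n=n(\mathbf u)$ summands are nonzero.

Now consider any sequence of mixtures converging to $B_{\mathbf u}$ in $d$. Order the coefficients by decreasing modulus, padding with zeros if necessary. The squares of the mixtures are uniformly integrable. Every partial sum is a conditional expectation of its mixture, so the partial sums form a relatively compact family for $d$. Thus any grouping of the terms into a fixed number of groups converges, along a subsequence, to an exact decomposition.

Taking the first $n+1$ terms as separate groups shows that $g_{n+1}\to0$. It follows that $\sum_{j>n}g_j^2\to0$. Otherwise, along a subsequence, these small terms could be divided into $n+1$ groups with variances bounded away from zero.

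Along a subsequence, the first $n$ terms therefore converge to the summands of a partition of $\mathbf u$. Passing to a further subsequence to fix the signs of the $g_j$ gives a limiting splitting. No sequence of counterexamples with $\rho\to0$ can exist. ∎

*Lemma 3:* For every $\delta>0$ there are Lipschitz functions $b_{\mathbf u}$ on the normalized laws, depending on $\mathbf u$ only through the law of $B_{\mathbf u}$, such that

$$0\le b_{\mathbf u}\le1+\delta,\qquad b_{\mathbf u}(B_{\mathbf u})\ge1,\qquad b_{-\mathbf u}(X)=b_{\mathbf u}(-X),$$

and $b_{\mathbf u}(X)=0$ unless $d(X,B_{\mathbf u})<\delta$. Moreover, if $b_{\mathbf u}(\mathbf g^T\mathbf S)>0$, then one of the following holds.

a) For some $j$, we have $|g_j|>1-\delta$ and $b_{\mathbf u}(\mathbf g^T\mathbf S)\le g_j^2\,b_{\mathbf u}(\mathrm{sign}(g_j)S_j)$.

b) There is a splitting (18) with $|T|\ge2$, $\|\mathbf g-\tilde{\mathbf g}\|<\delta$, and $b_{\mathbf v_j}(S_j)\ge1$ for all $j\in T$.

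*Proof:* Fix $a_0\in(\sqrt{1-c^2},1)$ and let $\tau(x)=\min\{1,\max\{2-x,0\}\}$. Choose radii $\rho_1,\rho_2,\ldots$ successively. The radius $\rho_n$ is given by Lemma 2 for a tolerance $\zeta$ that is smaller than all previous radii and small enough, in terms of $c,a_0,\delta$, for the estimates below. Define

$$b_{\mathbf u}(X)=\sup_{a,W}\ \frac1{a^2}\,\tau\!\left(\frac{d(aX+\sqrt{1-a^2}\,W,\;B_{\mathbf u})}{\rho_{n(\mathbf u)}}\right) \tag{19}$$

where $a\in[a_0,1]$ and $W$ is normalized and independent of $X$. This is a supremum of uniformly Lipschitz functions. The choice $a=1$ shows that it is at least one within distance $\rho_{n(\mathbf u)}$ of $B_{\mathbf u}$.

Suppose that a term of (19) is positive, and apply Lemma 2 to the two variables $X,W$. Since $a\ge a_0>\sqrt{1-c^2}+\zeta$, the splitting involves only $X$. Hence $a>1-\zeta$ and $d(X,B_{\mathbf u})<\zeta$. This proves the bounds on the size and the support of $b_{\mathbf u}$.

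If $X=\mathbf g^T\mathbf S$, apply Lemma 2 also to the coefficient vector $(a\mathbf g,\sqrt{1-a^2})$. Its last entry is at most $\sqrt{2\zeta}<c-\zeta$, so $W$ takes no part in the splitting, and $\|\mathbf g-\tilde{\mathbf g}\|<2\zeta$. If $|T|\ge2$, each $\mathbf v_j$ has a smaller support than $\mathbf u$. Then $d(S_j,B_{\mathbf v_j})<\zeta<\rho_{n(\mathbf v_j)}$, and b) holds.

Otherwise, every positive term gives $T=\{j\}$, where $j$ is the position of the largest $|g_j|$. Here $a|g_j|>1-\zeta\ge a_0$. Absorbing the other sources into $W$ shows that the term equals $g_j^2$ times a term of the supremum defining $b_{\mathbf u}(\mathrm{sign}(g_j)S_j)$. This proves a). ∎

### D. Construction of the Indexes

We need the index $\chi(X)=d(X,Z)^2$. It is Lipschitz, is at most two, and vanishes only at the Gaussian law. It satisfies inequality (3), and equality with two or more nonzero coefficients forces all the sources involved to be Gaussian. This fact goes back to Tanaka [17], and we recall the argument.

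Write $S_j=f_j(Z_j)$, using independent optimal couplings. The coupling of $\mathbf g^T\mathbf S$ with $\mathbf g^T\mathbf Z$ has cost $\sum_jg_j^2\chi(S_j)$, which proves the inequality. In the case of equality this coupling is optimal, so $\sum_jg_jf_j(Z_j)=f(\mathbf g^T\mathbf Z)$ for some $f$. Suppose that $g_1g_2\ne0$, and let $H_k$ be the monic Hermite polynomials. Multiplying by $H_{k-1}(Z_1)Z_2$ and taking expectations gives $0=g_1^{k-1}g_2\mathrm E[f(Z)H_k(Z)]$ for all $k\ge2$. Hence $f$ is linear. Conditioning on $Z_j$ shows that $f_j$ is linear whenever $g_j\neq0$.

Now take heights $w(\mathbf u)=w(-\mathbf u)>0$ that depend only on the law of $B_{\mathbf u}$, and define

$$\psi=\beta+\epsilon\chi,\qquad \beta=\max_{\mathbf u}\,w(\mathbf u)\,b_{\mathbf u}. \tag{20}$$

The positive constants $\delta,\epsilon$ will depend only on $\mathbf G^*$, the $p_m$, and the heights. We take $\delta<c$ so small that peaks centered at different laws have disjoint supports, that $\beta(Z)=0$, and that $(1-\delta)^2+(c-\delta)^2>1$. Then $\psi$ is a bounded Lipschitz index, positive at every non-Gaussian law.

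Consider arbitrary sources and a matrix $\mathbf G$ as in (1). Call row $i$ *exceptional* if $b_{\mathbf u}(Y_i)>0$ for some $\mathbf u$ for which alternative b) of Lemma 3 holds. For such a row, fix the corresponding $\mathbf u_i$, $T_i$, and $\tilde{\mathbf g}_i$. Let $\mathcal E$ be the set of exceptional rows and let $\mathcal T=\bigcup_{i\in\mathcal E}T_i$. Lemma 3 gives

$$\psi(S_j)\ge w(\mathbf v_j),\qquad j\in\mathcal T. \tag{21}$$

For any other row, either $\beta(Y_i)=0$, or $\beta(Y_i)\le G_{ij}^2\beta(S_j)$ for some $j$ with $|G_{ij}|>1-\delta$. That $j$ is not in $\mathcal T$, since otherwise column $j$ would have norm greater than one. Applying (3) to $\chi$, we obtain

$$\sum_{i=1}^P\psi(Y_i)\le\sum_{i\in\mathcal E}\big[(1+\delta)w(\mathbf u_i)+2\epsilon\big]+2\epsilon|\mathcal T|+\sum_{j\notin\mathcal T}\pi_j\psi(S_j) \tag{22}$$

where $\pi_j=\sum_{i\notin\mathcal E}G_{ij}^2\in[0,1]$ and

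$$\sum_{j\notin\mathcal T}\pi_j\le\min\{P-|\mathcal E|,\;N-|\mathcal T|\}. \tag{23}$$

As in the majorization argument of [4], a combination of the $\psi(S_j)$ with weights in $[0,1]$ and total weight at most $P$ cannot exceed the right side of (2).

If $\mathcal E$ is empty, this already proves (2). When $\psi(S_P)>0$, equality requires $\pi_j=0$ for every Gaussian source, and it also requires equality in (3) for $\chi$ in every row. Every row is then an extraction. It therefore remains only to treat matrices with exceptional rows.

### E. Proof of Theorem 3

Necessity is Lemma 1. For sufficiency, if there are no corners, take $\psi=\chi$. Otherwise we proceed in four steps.

*1) Choice of the mixtures and heights:* For each corner $(P_0,K_0)$, put $N_0=P_0+K_0\ge2$. Choose a $P_0\times N_0$ matrix with orthonormal rows such that:

- all entries and all $2\times2$ minors are nonzero;
- the inner product of any two rows, restricted to a nonempty proper subset of the columns, is nonzero.

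Each condition excludes the zero set of a nontrivial analytic function on the connected manifold $SO(N_0)$, so such matrices exist. Let $\mathbf G^*$ be block diagonal, with one such block per corner.

Choose distinct $p_m\in(0,1/2)$ that satisfy the rational independence condition of Appendix C, as almost every choice does. The law of a nonzero multiple of $B_m$ then determines both $m$ and the multiplier. By the exact factorization in the proof of Lemma 2, distinct special vectors have distinct laws $B_{\mathbf u}$.

Within each block, number the columns $1,\ldots,N_0$. For a special vector with support $A$, set

$$w(\mathbf u)=\begin{cases}P_0+\frac12,&A=\{1\},\\[2pt] \frac52-\frac{|A|}{2N_0},&1\in A,\ |A|\ge2,\\[2pt] \frac1{|A|},&1\notin A.\end{cases} \tag{24}$$

The full rows of the block have height $2$, and its sources have heights $P_0+\frac12,1,\ldots,1$. Let $M$ be the largest $N_0$ and put $\eta=M^{-2}$. We require

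$$(3\delta+4\epsilon)M\le\eta/2. \tag{25}$$

*2) Failure outside $\mathcal V$:* Apply a block to its own binary sources. The left side of (2) is at least $2P_0$. The right side is at most $(1+\delta)(2P_0-\frac12)+2\epsilon P_0<2P_0$. By Lemma 1, $\psi$ fails strictly at every pair with $P\ge P_0$ and $K\ge K_0$. These pairs, taken over all corners, make up the complement of $\mathcal V$.

*3) Structure of the exceptional rows:* Let $(P,N)\in\mathcal V$ and $K=N-P$. Each $j\in\mathcal T$ determines its special vector $\mathbf v_j$, because the peaks have disjoint supports. Suppose that two different exceptional rows $i,i'$ have $T_i\cap T_{i'}\ne\emptyset$. They then belong to the same block. Let $A$ be the union of the supports of the $\mathbf v_j$ with $j\in T_i\cap T_{i'}$. By (18),

$$\tilde{\mathbf g}_i^T\tilde{\mathbf g}_{i'}=\sum_{m\in A}(\mathbf u_i)_m(\mathbf u_{i'})_m. \tag{26}$$

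The left side has modulus less than $2\delta$, since the rows of $\mathbf G$ are orthogonal. The right side ranges over a fixed finite set. For sufficiently small $\delta$, it must be zero.

By the choice of the block, $\mathbf u_i$ and $\mathbf u_{i'}$ then come from different rows, and $A$ contains all $N_0$ columns. In particular, $T_i=T_{i'}$. The two vectors are proportional on the support of each $\mathbf v_j$, so the condition on the minors forces these supports to be singletons.

The exceptional rows thus form *clusters* with disjoint sets of sources. Each cluster is either a single row on at least two sources, or consists of $k\le P_0$ rows of height $2$ on $N_0$ sources of heights $P_0+\frac12,1,\ldots,1$. Call a cluster *complete* if it is of the second kind with $k=P_0$. When $P_0=1$, we have $N_0=2$, and every cluster of that block is complete.

*4) Counting:* In each cluster, we select sources whose total height exceeds that of its rows by at least $\eta$.

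- For a single row with $P_0\ge2$, select one source. Take the part of the splitting that contains column 1, or any part if there is none. The required margin follows from (24).
- For $2\le k<P_0$ rows, select the $k$ highest sources. Their total height is $P_0+k-\frac12\ge2k+\frac12$.
- For a complete cluster, we have $P\ge P_0$. Since $(P,N)\in\mathcal V$, it follows that $K_0\ge K+1$. We can therefore select the $P_0+1$ highest sources, whose total height is $2P_0+\frac12$.

Let $\mathcal T'$ be the set of selected sources and let $f$ be the number of complete clusters, so that $|\mathcal T'|=|\mathcal E|+f$. The terms in $\delta$ and $\epsilon$ in (22) amount to at most $(3\delta+4\epsilon)M$ per cluster. If $\mathcal E\ne\emptyset$, then (21), (22), and (25) give

$$\sum_{i=1}^P\psi(Y_i)<\sum_{j\in\mathcal T'}\psi(S_j)+\sum_{j\notin\mathcal T}\pi_j\psi(S_j). \tag{27}$$

If $f=0$, the total weight on the right is at most $P$ by (23). Suppose that $f\ge1$. Every cluster has at least as many sources as rows, and a complete cluster has at least $K+1$ more. Hence $|\mathcal T|\ge|\mathcal E|+f(K+1)$, and the total weight is at most

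$$|\mathcal E|+f+N-|\mathcal T|\le N-fK\le P.$$

Thus (2) holds strictly whenever there is an exceptional row. Together with Appendix D, this proves that $\mathcal V(\psi)=\mathcal V$. ∎

### F. Proof of Theorem 2b)

Let $\mathbf G^*=\mathbf g^T$ be a single unit row with $N$ positive, rationally independent entries, and take all $p_m=1/3$. Choose $\alpha\in(0,1)$ with $N^\alpha>C$, and use (20) with $w(\mathbf u)=n(\mathbf u)^\alpha$. Then

$$\psi(B_{\mathbf g})\ge N^\alpha,\qquad 1\le\psi(B_1)\le1+\delta+2\epsilon.$$

This gives the required ratio for small $\delta$ and $\epsilon$. It remains to show that $\psi$ is a separation contrast.

Consider an orthogonal $\mathbf G$ of any size and arbitrary sources. The nonzero entries of a special vector $\mathbf v$ have a common sign, which is the sign of $\mathrm E[B_{\mathbf v}^3]$. For $j\in\mathcal T$, the source $S_j$ therefore determines the sign and the height of $\mathbf v_j$. In a splitting of $\mathbf u_i$, the sign of the $j$th coefficient is the product of the signs of $\mathbf u_i$ and $\mathbf v_j$.

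If two exceptional rows shared a source, all the nonzero terms of $\tilde{\mathbf g}_i^T\tilde{\mathbf g}_{i'}$ would consequently have the same sign. This inner product would have modulus at least $c^2$, which is impossible when $2\delta<c^2$. Thus the sets $T_i$ are disjoint.

The function $n\mapsto n^\alpha$ is strictly subadditive, and only finitely many support sizes occur. There is therefore a fixed $\eta>0$ such that

$$w(\mathbf u_i)\le\sum_{j\in T_i}w(\mathbf v_j)-\eta,\qquad i\in\mathcal E.$$

Take $(\delta+4\epsilon)N<\eta$. Then (21) and (22) give $\sum_i\psi(Y_i)<\sum_j\psi(S_j)$ whenever $\mathcal E\neq\emptyset$. The case $\mathcal E=\emptyset$ was settled in Appendix D. ∎

## References

[1] D. Donoho, "On minimum entropy deconvolution," in *Applied Time Series Analysis II*, D. F. Findley, Ed. New York: Academic, 1981, pp. 565–608.

[2] P. J. Huber, "Projection pursuit," *Ann. Statist.*, vol. 13, no. 2, pp. 435–475, 1985.

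[3] P. Comon, "Independent component analysis, a new concept?," *Signal Process.*, vol. 36, no. 3, pp. 287–314, 1994.

[4] S. A. Cruces-Alvarez, A. Cichocki, and S. Amari, "From blind signal extraction to blind instantaneous signal separation: Criteria, algorithms, and stability," *IEEE Trans. Neural Netw.*, vol. 15, no. 4, pp. 859–873, 2004.

[5] D.-T. Pham, "Blind partial separation of instantaneous mixtures of sources," in *Proc. Int. Conf. Independent Component Analysis and Blind Signal Separation*, 2006.

[6] O. Rioul and R. Zamir, "Equality in the matrix entropy-power inequality and blind separation of real and complex sources," arXiv:1901.06905, 2019.

[7] R. J. Samworth and M. Yuan, "Independent component analysis via nonparametric maximum likelihood estimation," *Ann. Statist.*, vol. 40, no. 6, pp. 2973–3002, 2012.

[8] F. Vrins, D.-T. Pham, and M. Verleysen, "Mixing and non-mixing local minima of the entropy contrast for blind source separation," *IEEE Trans. Inf. Theory*, vol. 53, no. 3, pp. 1030–1042, 2007.

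[9] T. Wei, "A study of the fixed points and spurious solutions of the FastICA algorithm," arXiv:1408.6693, 2014.

[10] I. Csiszár, "On an extremum problem of information theory," *Studia Sci. Math. Hungar.*, vol. 9, pp. 57–71, 1974.

[11] K. Rose, "A mapping approach to rate-distortion computation and analysis," *IEEE Trans. Inf. Theory*, vol. 40, no. 6, pp. 1939–1952, 1994.

[12] Y. Geng and C. Nair, "The capacity region of the two-receiver Gaussian vector broadcast channel with private and common messages," *IEEE Trans. Inf. Theory*, vol. 60, no. 4, pp. 2087–2104, 2014.

[13] A. V. Geramita and J. Seberry, *Orthogonal Designs: Quadratic Forms and Hadamard Matrices*. New York: Marcel Dekker, 1979.

[14] B. G. Lindsay, "The geometry of mixture likelihoods: A general theory," *Ann. Statist.*, vol. 11, no. 1, pp. 86–94, 1983.

[15] B. G. Lindsay and K. Roeder, "Uniqueness of estimation and identifiability in mixture models," *Canad. J. Statist.*, vol. 21, no. 2, pp. 139–147, 1993.

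[16] Yu. V. Linnik and I. V. Ostrovskii, *Decomposition of Random Variables and Vectors*. Providence, RI: Amer. Math. Soc., 1977.

[17] H. Tanaka, "An inequality for a functional of probability distributions and its application to Kac's one-dimensional model of a Maxwellian gas," *Z. Wahrsch. Verw. Gebiete*, vol. 27, pp. 47–52, 1973.
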